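# Blind Community Detection from Low-rank Excitations: An Elementary Proof of the Performance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the performance guarantee of Wai, Segarra, Ozdaglar, Scaglione and Jadbabaie for detecting $K$ communities from the outputs of an unknown low-pass graph filter. Instead of bounding worst-case angles between subspaces, we examine the top $K$ eigenvectors of the noiseless covariance one at a time. The error due to the filter is then read off from the definition of a low-pass filter, and the error due to noise from an eigenvector equation. The proof uses no principal angles, inverts no Gram matrix and invokes no perturbation theorem. It also lowers the constant in the bound from $(2+\epsilon)\sqrt{2K}$ to $(1+\sqrt{1+\epsilon})\sqrt K$. The guarantee for the boosted method follows in the same way.

## 1 Introduction

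Measurements at the nodes of a network, such as opinions or temperatures, are often easier to collect than its edges. *Graph signal processing* [1] relates the two by treating the measurements as outputs of a graph filter. Wai et al. [2] showed that this relation suffices to find communities, even when the filter is unknown and its inputs span only a few dimensions. Their BlindCD method applies $K$-means to the leading eigenvectors of the sample covariance. Their main result [2, Theorem 1] compares the outcome with spectral clustering on the true Laplacian. The approach has since been surveyed in [3] and extended to multiple graphs [4] and partial observations [5].

This paper concerns the proof of that theorem. The argument in [2] builds on [6] and reduces the problem to two spectral-norm distances between subspaces. The first is evaluated through a lemma on perturbed range spaces, a subspace-distance identity from [7], and an eigenvalue computation with an inverse Gram matrix. The second is bounded by the Davis–Kahan theorem [8], on which [4] also relies. The shortest alternative that we can assemble from the literature replaces the first computation by a principal-angle bound for subspace iteration, as in [9] or [10, Theorem 1], and keeps the rest.

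These analyses all control *every direction* of a subspace at once, which is more than the problem requires. The $K$-means objective is a squared distance between subspaces, and this squared distance is a sum over any orthonormal basis. It is therefore enough to control $K$ well-chosen vectors. We choose the leading eigenvectors of the noiseless covariance. Each is an output of the filter, so it has little high-frequency content. Each is also an approximate eigenvector of the sample covariance, so it lies near the subspace that BlindCD computes. The triangle inequality finishes the proof.

Several ingredients are borrowed. The comparison of two partitions through $(1+\epsilon)$-optimality comes from [2], [6], and the use of the noiseless covariance as an intermediary comes from [2]. The projector form of the clustering objective appears in [11], [12]. Our distance is the chordal distance [13] in its directed form [14]. Tracking a ratio of unwanted to wanted components is the usual analysis of the power method [7], [9]. Our noise estimate combines the classical residual argument for one vector [8], [15] with the dimension count behind Weyl's inequality. The contribution here is to show that these single-vector arguments yield the whole theorem, with a smaller constant. We assume only basic linear algebra, including the spectral theorem and the singular value decomposition (SVD).

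Sections 2 and 3 fix the setting. Section 4 states the theorem and compares it with [2], and Section 5 treats the boosted method. The proofs are in the appendices.

**Notation** — We write $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|_2$ is the Euclidean or spectral norm, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. The $i$th largest eigenvalue and singular value are $\beta_i(\cdot)$ and $\sigma_i(\cdot)$, with $\sigma_i=0$ when $i$ exceeds a dimension of the matrix. The first $K$ columns of $X$ form $X_K$. If $X$ has $N$ columns, the others form $X_{N-K}$. All projectors are orthogonal.

## 2 Preliminaries

### 2.1 Graph Signal Processing

Let $L=V\Lambda V^\top$ be the Laplacian of a weighted undirected graph on $[N]$, where $V$ is orthogonal and the eigenvalues satisfy $\lambda_1\le\dots\le\lambda_N$. A polynomial $h$ defines the *graph filter*
$$
\mathcal H(L)=V\,\mathrm{Diag}(\tilde h)\,V^\top,\qquad \tilde h_i=h(\lambda_i). \tag{1}
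$$
The filter multiplies the $i$th entry of $V^\top x$, called the $i$th frequency component of $x$, by $\tilde h_i$.

### 2.2 Communities and Spectral Clustering

Fix $1\le K<N$. For a partition $\mathcal C=(\mathcal C_1,\dots,\mathcal C_K)$ of $[N]$ and a matrix $X\in\mathbb R^{N\times K}$ with rows $x_i^{\rm row}$, the $K$-means objective is
$$
F(\mathcal C;X):=\sum_{k=1}^K\sum_{i\in\mathcal C_k}\Big\|x_i^{\rm row}-\frac1{|\mathcal C_k|}\sum_{j\in\mathcal C_k}x_j^{\rm row}\Big\|_2^2=\|(I-\Pi_{\mathcal C})X\|_{\rm F}^2 . \tag{2}
$$
Here $\Pi_{\mathcal C}$ is the projector that replaces each entry of a vector by the mean over its community. Empty communities, if any, contribute nothing. Spectral clustering on the true graph minimizes $F(\mathcal C):=F(\mathcal C;V_K)$, and we call the minimum $F^\star$.

## 3 Graph Signal Model

In the model of [2], one observes
$$
y^\ell=\mathcal H(L)Bz^\ell+w^\ell,\qquad \ell=1,\dots,m, \tag{3}
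$$
where $B\in\mathbb R^{N\times R}$ with $K\le R\le N$. The latent vectors $z^\ell$ have zero mean and identity covariance, and $w^\ell$ is noise. The sample covariance, the noiseless covariance and their difference are
$$
\widehat C_y=\frac1m\sum_{\ell=1}^m y^\ell(y^\ell)^\top,\qquad \overline C_y=\mathcal H(L)BB^\top\mathcal H(L)^\top,\qquad \Delta=\widehat C_y-\overline C_y . \tag{4}
$$
The results below are deterministic and hold for each realization that meets their conditions.

Fix an SVD of $\mathcal H(L)B$. Let $(\sigma_k,u_k,q_k)$, $k\in[K]$, be its top $K$ singular values with their unit left and right singular vectors, and put $Q_K=(q_1\ \cdots\ q_K)$. Then
$$
\mathcal H(L)Bq_k=\sigma_ku_k,\qquad \overline C_yu_k=\beta_k(\overline C_y)\,u_k . \tag{5}
$$
Each of these two equations will give one term of the performance bound.

## 4 Blind Community Detection

The task is to find a partition with a small value of $F$ from the signals (3) alone.

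> **Algorithm 1** (BlindCD [2]).
> 1. Form $\widehat C_y$ from $y^1,\dots,y^m$.
> 2. Let $\widehat V=(\hat v_1\ \cdots\ \hat v_N)$ be an orthonormal eigenbasis of $\widehat C_y$, ordered by decreasing eigenvalue.
> 3. Run $K$-means on the rows of $\widehat V_K$ and return its partition $\hat{\mathcal C}$.

The output is called *$(1+\epsilon)$-optimal* if $F(\hat{\mathcal C};\widehat V_K)\le(1+\epsilon)F(\mathcal C;\widehat V_K)$ for every partition $\mathcal C$.

### 4.1 Low-pass Graph Filters

**Definition 1** ([2]). *We call $\mathcal H(L)$ a $(K,\eta)$-low-pass graph filter (LPGF) if $\tilde h_1,\dots,\tilde h_K$ are nonzero and*
$$
\eta:=\frac{\max_{i>K}|\tilde h_i|}{\min_{i\le K}|\tilde h_i|}<1 . \tag{6}
$$

For a signal $x$ with $V_K^\top x\neq0$, define its ratio of high to low frequencies by
$$
\rho(x):=\frac{\|V_{N-K}^\top x\|_2}{\|V_K^\top x\|_2}. \tag{7}
$$

**Observation 1.** *If $\mathcal H(L)$ is a $(K,\eta)$-LPGF and $V_K^\top x\ne0$, then $\rho(\mathcal H(L)x)$ is defined and is at most $\eta\,\rho(x)$.*

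Indeed, by (1), filtering multiplies the numerator of (7) by at most $\max_{i>K}|\tilde h_i|$ and the denominator by at least $\min_{i\le K}|\tilde h_i|$. This is all that we use about the filter.

### 4.2 Performance Analysis

The hypotheses below are those of [2, Theorem 1].

**Theorem 1.** *Suppose that*

1. *$\mathcal H(L)$ is a $(K,\eta)$-LPGF;*
2. *$\mathrm{rank}\big(V_K\,\mathrm{Diag}(\tilde h_1,\dots,\tilde h_K)\,V_K^\top BQ_K\big)=K$;*
3. *$\mathrm{rank}(\mathcal H(L)B)\ge K$;*
4. *the spectral gap exceeds the covariance error:*
$$
\delta:=\beta_K(\overline C_y)-\beta_{K+1}(\overline C_y)-\|\Delta\|_2>0 . \tag{8}
$$

*Let $\epsilon>0$. Every $(1+\epsilon)$-optimal output $\hat{\mathcal C}$ of BlindCD satisfies*
$$
\sqrt{F(\hat{\mathcal C})}-\sqrt{(1+\epsilon)F^\star}\le\big(1+\sqrt{1+\epsilon}\big)\sqrt K\left(\sqrt{\frac{\gamma^2}{1+\gamma^2}}+\frac{\|\Delta\|_2}{\delta}\right), \tag{9}
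$$
*where*
$$
\gamma:=\max_{k\in[K]}\rho(u_k)\ \le\ \eta\max_{k\in[K]}\rho(Bq_k)\ \le\ \eta\,\|V_{N-K}^\top BQ_K\|_2\,\|(V_K^\top BQ_K)^{-1}\|_2 . \tag{10}
$$

Appendix A contains the proof. We first check that the statement includes [2, Theorem 1] at full strength. The prefactor there is $(2+\epsilon)\sqrt{2K}$, which is at least $\sqrt2$ times the one in (9). The statement in [2] specifies $\gamma$ only through the last bound in (10), while its proof takes the particular value $\|T\|_2$, where
$$
T=\big(V_{N-K}^\top\mathcal H(L)BQ_K\big)\big(V_K^\top\mathcal H(L)BQ_K\big)^{-1}.
$$
By (5) we have $TV_K^\top u_k=V_{N-K}^\top u_k$, so our $\gamma$ is at most $\|T\|_2$. The right side of (9) increases with $\gamma$, and hence (9) holds for that value too.

The middle bound in (10) involves no matrix inverse. Condition 2 is needed in full only for the last bound. For (9) and the middle bound, it suffices that $V_K^\top Bq_k\ne0$ for each $k\in[K]$.

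The following table shows what replaces each part of the original proof.

| Task | Proof in [2] | Appendix A |
|---|---|---|
| Filter error | Range-space identifications, a lemma on perturbed ranges, a subspace-distance identity, an inverse Gram matrix computation | Observation 1 applied to $Bq_k$ |
| Noise error | The same identity, Weyl's inequality, the Davis–Kahan theorem | One test vector and the expansion of $\Delta u_k$ in an eigenbasis |
| Passage to $K$-means | An error-matrix expansion and a lemma converting Frobenius to spectral norm | The triangle inequality and a sum over $k$ |

## 5 Boosted Blind Community Detection

When the latent vectors are known, Wai et al. [2] work with the filter $\widetilde{\mathcal H}(L)=\mathcal H(L)-\tilde h_NI$. Their boosted method estimates $\widetilde{\mathcal H}(L)B$ by a matrix $\widehat S\in\mathbb R^{N\times R}$ obtained from a convex program. It then runs $K$-means on the rows of the matrix of top $K$ left singular vectors of $\widehat S$. The next result gives [2, Corollary 1] with the smaller constant, regardless of how $\widehat S$ is computed.

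**Corollary 1.** *Let $\tilde\eta$, $\widetilde Q_K$ and $\tilde\gamma$ be defined as $\eta$, $Q_K$ and $\gamma$, with $\widetilde{\mathcal H}(L)$ in place of $\mathcal H(L)$. Suppose that Conditions 1–3 hold for this filter. Put $\widetilde\Delta=\widehat S-\widetilde{\mathcal H}(L)B$ and assume*
$$
\tilde\delta:=\sigma_K(\widetilde{\mathcal H}(L)B)-\sigma_{K+1}(\widetilde{\mathcal H}(L)B)-\|\widetilde\Delta\|_2>0 . \tag{11}
$$
*If the $K$-means step of the boosted method returns a $(1+\epsilon)$-optimal partition $\tilde{\mathcal C}$, then*
$$
\sqrt{F(\tilde{\mathcal C})}-\sqrt{(1+\epsilon)F^\star}\le\big(1+\sqrt{1+\epsilon}\big)\sqrt K\left(\sqrt{\frac{\tilde\gamma^2}{1+\tilde\gamma^2}}+\frac{\|\widetilde\Delta\|_2}{\tilde\delta}\right), \tag{12}
$$
*and $\tilde\gamma\le\tilde\eta\,\|V_{N-K}^\top B\widetilde Q_K\|_2\,\|(V_K^\top B\widetilde Q_K)^{-1}\|_2$.*

Only the noise estimate changes. Appendix B proves it by a single-vector form of Wedin's argument [16].

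## 6 Conclusions

The guarantee for BlindCD rests on the two equations in (5): each leading eigenvector of the noiseless covariance is a filter output, and it is an approximate eigenvector of the sample covariance. Measuring errors in the distance that defines the $K$-means objective allows these vectors to be treated separately. This removes the subspace perturbation theory from the analysis and improves the bound by a factor of at least $\sqrt2$.

## Appendix A: Proof of Theorem 1

For projectors $P_1,P_2$ on $\mathbb R^N$, put $d(P_1,P_2):=\|(I-P_2)P_1\|_{\rm F}$. For any orthonormal basis $\{x_k\}$ of the range of $P_1$,
$$
d(P_1,P_2)^2=\sum_k\|(I-P_2)x_k\|_2^2=\mathrm{rank}(P_1)-\mathrm{Tr}(P_1P_2). \tag{13}
$$
Thus $d$ is symmetric on projectors of equal rank. For all ranks,
$$
d(P_1,P_3)\le d(P_1,P_2)+d(P_2,P_3), \tag{14}
$$
because $(I-P_3)P_1=(I-P_3)\big[(I-P_2)P_1\big]+\big[(I-P_3)P_2\big]P_1$, and multiplication by a projector does not increase the Frobenius norm.

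Let $P=V_KV_K^\top$, $\widehat P=\widehat V_K\widehat V_K^\top$ and $D=d(P,\widehat P)=d(\widehat P,P)$. By (2) and (13), $F(\mathcal C)=d(P,\Pi_{\mathcal C})^2$ and $F(\mathcal C;\widehat V_K)=d(\widehat P,\Pi_{\mathcal C})^2$. Let $\mathcal C^\star$ minimize $F$. Using (14), then $(1+\epsilon)$-optimality, then (14) again, we get
$$
\sqrt{F(\hat{\mathcal C})}\le D+d(\widehat P,\Pi_{\hat{\mathcal C}})\le D+\sqrt{1+\epsilon}\;d(\widehat P,\Pi_{\mathcal C^\star})\le D+\sqrt{1+\epsilon}\,\big(D+\sqrt{F^\star}\big). \tag{15}
$$
The two subsections below show that, for each $k\in[K]$,
$$
\|(I-P)u_k\|_2^2\le\frac{\gamma^2}{1+\gamma^2}, \tag{16}
$$
$$
\|(I-\widehat P)u_k\|_2^2\le\frac{\|\Delta\|_2^2}{\delta^2}. \tag{17}
$$
Put $\overline P=\sum_{k=1}^Ku_ku_k^\top$. Applying (14) and symmetry, and then summing (16) and (17) over $k$ as in (13), gives
$$
D\le d(\overline P,P)+d(\overline P,\widehat P)\le\sqrt K\left(\sqrt{\frac{\gamma^2}{1+\gamma^2}}+\frac{\|\Delta\|_2}{\delta}\right).
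$$
Together with (15), this is (9).

### A.1 Proof of (10) and (16)

Condition 2 makes the $K\times K$ matrix $V_K^\top BQ_K$ invertible. Its inverse sends $V_K^\top Bq_k$ to the $k$th coordinate vector, so $\|V_K^\top Bq_k\|_2\ge1/\|(V_K^\top BQ_K)^{-1}\|_2$. Condition 3 gives $\sigma_k>0$. By (5) and Observation 1,
$$
\rho(u_k)=\rho(\mathcal H(L)Bq_k)\le\eta\,\rho(Bq_k)\le\eta\,\|V_{N-K}^\top BQ_K\|_2\,\|(V_K^\top BQ_K)^{-1}\|_2 ,
$$
which proves (10). Since $\|V_K^\top u_k\|_2^2+\|V_{N-K}^\top u_k\|_2^2=1$, the left side of (16) equals $\rho(u_k)^2/(1+\rho(u_k)^2)$, and (16) follows.

### A.2 Proof of (17)

Write $\beta_i=\beta_i(\overline C_y)$ and $\hat\beta_i=\beta_i(\widehat C_y)$. The span of $\hat v_1,\dots,\hat v_{K+1}$ has dimension $K+1$, so it contains a unit vector $x$ orthogonal to $u_1,\dots,u_K$. Hence
$$
\hat\beta_{K+1}\le x^\top\widehat C_yx\le x^\top\overline C_yx+\|\Delta\|_2\le\beta_{K+1}+\|\Delta\|_2=\beta_K-\delta .
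$$
So $\beta_k-\hat\beta_j\ge\delta$ whenever $k\le K<j$. By (5), $\Delta u_k=(\widehat C_y-\beta_kI)u_k$, and therefore
$$
\|\Delta\|_2^2\ge\|\Delta u_k\|_2^2=\sum_{j=1}^N(\hat\beta_j-\beta_k)^2(\hat v_j^\top u_k)^2\ge\delta^2\sum_{j>K}(\hat v_j^\top u_k)^2=\delta^2\|(I-\widehat P)u_k\|_2^2 .
$$
This proves (17) and completes the proof of Theorem 1. ∎

## Appendix B: Proof of Corollary 1

Let $(\sigma_k,u_k,q_k)$ now be the top singular triples of $M=\widetilde{\mathcal H}(L)B$. Let $\widehat P$ and $\widehat P'$ project onto the spans of the top $K$ left and right singular vectors in an SVD of $\widehat S$. Apart from Section A.2, Appendix A applies unchanged. It remains to show that $\|(I-\widehat P)u_k\|_2\le\|\widetilde\Delta\|_2/\tilde\delta$ for $k\in[K]$.

The matrix
$$
G:=(I-\widehat P)\widehat S=\widehat S(I-\widehat P')=(I-\widehat P)\widehat S(I-\widehat P')
$$
has norm $\sigma_{K+1}(\widehat S)$. If $R>K$, take a unit vector $x$ orthogonal to $q_1,\dots,q_K$ in the span of the top $K+1$ right singular vectors of $\widehat S$. Then
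$$
\|G\|_2\le\|\widehat Sx\|_2\le\sigma_{K+1}(M)+\|\widetilde\Delta\|_2\le\sigma_k-\tilde\delta .
$$
If $R=K$, then $G=0$, and again $\|G\|_2\le\sigma_k-\tilde\delta$.

Put $a=\|(I-\widehat P)u_k\|_2$ and $b=\|(I-\widehat P')q_k\|_2$. Apply $I-\widehat P$ to $\sigma_ku_k=(\widehat S-\widetilde\Delta)q_k$, and $I-\widehat P'$ to $\sigma_kq_k=(\widehat S-\widetilde\Delta)^\top u_k$. This gives
$$
\sigma_ka\le\|G\|_2\,b+\|\widetilde\Delta\|_2,\qquad \sigma_kb\le\|G\|_2\,a+\|\widetilde\Delta\|_2 .
$$
Hence $\tilde\delta\max\{a,b\}\le(\sigma_k-\|G\|_2)\max\{a,b\}\le\|\widetilde\Delta\|_2$, as required. ∎
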